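# Sharp Order of the Least Collision-Avoiding Correction for Random Swarm Reconfiguration in Planar and Level Flight

Claude

*Autonomous unpublished manuscript*

**Swarm trajectory optimizers often start from separately planned paths and correct them until no collisions remain. This paper determines how large that correction must be. The agents have fully actuated nonlinear dynamics of order at least two, start on a grid in the unit cube, exchange places by a random permutation, and must stay a distance $R$ apart. Their nominal paths are straight, share one time profile, and rest for a fixed time at both ends. With high probability, the least mean control correction has order exactly $R^{1/2}$ in the plane and $R^{3/5}$ for level flight in three dimensions. These laws hold at all densities between an explicit power of $R$, times logarithms, and a small positive constant. The optimal order is attained by moving each agent onto an arithmetic lattice of routes, on which the agents cross without evasive maneuvers. The lower bound applies to every planner. For unrestricted permutations in three dimensions, the bounds obtained are $R^{1/2}$ and $R^{2/5}$, and they do not match.**

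## Nomenclature

| Symbol | Meaning |
|---|---|
| $a_j,\ b_j$ | Start and goal of agent $j$ |
| $d$ | Dimension of the workspace |
| $J_p^*$ | Least mean correction in $L^p$ |
| $k$ | Order of the dynamics |
| $K=n^r$ | Number of agents in one layer |
| $\ell$ | Side of the smallest cells |
| $N=n^d$ | Number of agents |
| $q_j,\ \bar q_j$ | Corrected and nominal positions |
| $r$ | Number of coordinates changed by the mission |
| $R$ | Required separation |
| $u_j,\ \bar u_j$ | Corrected and nominal controls |
| $\alpha$ | The exponent $d/(d+r)$ |
| $\Delta$ | Difference between two routes or paths |
| $\Pi$ | Projection onto the first $r$ coordinates |
| $\varphi=NR^d$ | Density |

## I. Introduction

Sequential convex programming computes swarm trajectories by repeatedly correcting a nominal plan. Foust, Chung and Hadaegh [1] confine each change of control to a trust region and integrate the nonlinear dynamics between convex programs. As in [2, 3], collision constraints are replaced by half-spaces. They single out densely populated workspaces as the setting in which these constraints can become intractable. Their analysis assumes a feasible trajectory and concerns local optimality. It leaves a prior question open: how far is the nearest feasible plan from one that ignores collisions, and can a plan that close be found?

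A rough count suggests a poor answer. At density $\varphi$, an agent crossing the workspace meets about $\varphi/R$ others. Sidestepping each in turn would take accelerations of order $\varphi^2/R$, which diverge as the swarm grows at fixed density.

Existing guarantees address other questions. When goals are interchangeable and well separated, a suitable assignment makes synchronized straight paths collision-free [4]. For labeled disks with a speed limit and enough separation, the completion time can be approximated within a constant factor [5, 6]. For random missions on grid graphs, an asymptotic factor of at most 1.5 is known [7]. The results [5–7] do not account for inertia. Numerical methods now treat very large inertial swarms [8], and continuum models replace collisions by a density bound [9]. We know of no published rate, upper or lower, for the correction needed by a labeled inertial swarm at positive density.

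This paper finds that rate for random missions that change $r$ of the $d$ coordinates. Suppose that $r$ is even, the dynamics are fully actuated of order $k\ge2$, and the nominal paths are straight, synchronized and at rest near both ends. Theorem 3 shows that the least mean correction has order $R^{d/(d+r)}$ throughout the range

$$R^{\frac{r}{d+r}\left(1-\frac1k\right)}\log^2(1/R)\le\varphi\le\varphi_0,$$

where $\varphi_0$ is a small constant. The correction therefore tends to zero, its order does not depend on the density, and it is much larger than the width $R$ of an agent. The lower bound also covers curved nominal paths that satisfy a nondegeneracy condition.

The proofs use several classical tools. The lattice comes from the norm form of a quaternion division algebra [10]. Phase-space lattices were used by Kallenberg [11] to construct stationary line processes, and Kuperberg [12] packed nonparallel cylinders with positive density. Agents are matched to the lattice dyadically, in the spirit of [13], and routed with the decomposition behind rearrangeable networks [14]. The lower bound adapts the container method of Kleitman and Winston [15, 16]. It shows that dense collision-free motions fall into too few patterns to lie near a random mission.

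Section II states the problem and Section III constructs the correction. Section IV proves the upper and lower bounds. Section V applies them to minimum-energy reconfiguration, and Section VI lists what remains open.

## II. Problem Statement

### A. Agents and Missions

Fix integers $d\ge2$, $1\le r\le d$ and $k\ge1$, and a final time $T$. An agent has position $q\in\mathbb R^d$, state $x=(q,\dot q,\dots,q^{(k-1)})$ and dynamics

$$q^{(k)}=f(x)+G(x)u. \tag{1}$$

Here $f$ and $G$ are continuously differentiable, and $G(x)$ is invertible for every $x$.

**Definition 1 (Random Mission).** The starts $a_1,\dots,a_N$ are the points of $\{0,1/n,\dots,(n-1)/n\}^d$. A *layer* consists of the $K=n^r$ grid points with given last $d-r$ coordinates. The goals $b_j$ are obtained by permuting each layer uniformly at random, independently of the other layers.

A *route* is a pair $(a,b)$ of points of $[0,1)^d$ with the same last $d-r$ coordinates. We identify it with $(a,\Pi b)\in[0,1)^{d+r}$. There are $NK$ *grid routes*, meaning routes between grid points.

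Unless stated otherwise, the nominal paths are

$$\bar q_j(t)=a_j+s(t)(b_j-a_j), \tag{2}$$

where $s$ is smooth, $s=0$ on $[0,t_0]$ and $s=1$ on $[T-t_0,T]$ for a fixed $t_0>0$. Equation (1) determines the nominal states $\bar x_j$ and controls $\bar u_j$.

### B. Least-Correction Problem

**Problem 1 (Least Collision-Avoiding Correction).** For $1\le p\le\infty$, minimize

$$J_p=\frac1N\sum_{j=1}^N\|u_j-\bar u_j\|_{L^p(0,T)}$$

subject to (1) and

$$x_j(0)=\bar x_j(0),\qquad x_j(T)=\bar x_j(T),\qquad |q_i(t)-q_j(t)|\ge R\quad(i\ne j,\ 0\le t\le T).$$

The infimum is denoted by $J_p^*$.

**Example 1 (Principal Cases).** Planar motion is $d=r=2$, with $\alpha=1/2$. Level flight is $d=3$, $r=2$, with $\alpha=3/5$. In level flight each goal is at the altitude of its start, but the correction may use all three dimensions. Unrestricted spatial motion is $d=r=3$.

Constants $c,C>0$ may depend on $d,r,k,T,f,G$ and the nominal profile, but not on $N$ or $R$. "With high probability" means with probability tending to one as $N\to\infty$, uniformly over the stated range of $R$. Powers of two may have negative exponents, and dyadic cubes are half-open.

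## III. Collision-Free Correction Using a Lattice of Routes

### A. Straight Paths That Never Meet

For $\xi=z_1+z_2\sqrt2$ with integers $z_1,z_2$, write $\xi'=z_1-z_2\sqrt2$. Define

$$\Lambda=\big\{(a,b)\in\mathbb R^2\times\mathbb R^2:\ a=(\xi,\zeta),\ b=(3\zeta',\xi'),\ \ \xi,\zeta\in\mathbb Z[\sqrt2]\big\}.$$

The pairs $(\xi,\xi')$ and $(\zeta,3\zeta')$ form planar lattices of covolumes $2\sqrt2$ and $6\sqrt2$. Thus $\Lambda$ is a lattice of covolume 24.

**Proposition 1 (Lattice Separation).** *Every nonzero $(a,b)\in\Lambda$ satisfies $|\det(a,b)|\ge1$. Consequently, for every real $\sigma$,*

$$|a+\sigma(b-a)|\,|b-a|\ge1. \tag{3}$$

*Proof.* With $\zeta=z_3+z_4\sqrt2$, the determinant is the integer

$$z_1^2-2z_2^2-3(z_3^2-2z_4^2).$$

Suppose it vanishes at a nonzero integer vector, which we may take to have coprime entries. Since 2 is not a square modulo 3, both $z_1$ and $z_2$ are divisible by 3. Then 3 divides $z_3^2-2z_4^2$, so it also divides $z_3$ and $z_4$. This is a contradiction. Inequality (3) follows from $\det(a+\sigma(b-a),\,b-a)=\det(a,b)$. ∎

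**Example 2 (A Gas without Collisions).** Translate $\Lambda$ by a uniformly random element of $\mathbb R^4/\Lambda$. For each point $(a,b)$ with $|b|\le1$, place a disk of diameter $1/2$ at $a+tb$. Two centers are at distance at least $1/|\Delta b|\ge1/2$ at all times. The disks cover the fraction $\pi^2/384$ of the plane on average, their velocities are uniformly distributed in the unit disk, and they never overlap.

We next spread such routes evenly over the space of missions. Given a power of two $\ell$, a *cell of level $\nu$* is a dyadic cube of side $2^\nu\ell$ in $[0,1)^{d+r}$.

**Proposition 2 (Slots).** *Suppose that $r$ is even, or that $r=d$ is odd. Put $\beta=\alpha$ in the first case and $\beta=(d-1)/(2d-1)$ in the second. For small $R$ there are a power of two $\ell$ with $17\sqrt d\,R\le\ell\le CR^\beta$ and a set of at least $cR^{-d}$ routes, called slots, with the following properties. All cells of level 0 contain the same number of slots, and any two distinct slots satisfy*

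$$|\Delta a+\sigma\,\Delta(b-a)|\ge17\sqrt d\,R\qquad\text{for all }\sigma\in\mathbb R. \tag{4}$$

*Proof.* Let $\rho$ be the smallest power of two that is at least $17\sqrt d\,R$. For even $e$, let $\Lambda_e\subset\mathbb R^e\times\mathbb R^e$ be the product of $e/2$ copies of $\sqrt{3\rho}\,\Lambda$.

Take two distinct points of $[0,1)^{2e}$ in the same translate of $\Lambda_e$. They differ in some planar block, and $|\Delta(b-a)|<3$ in that block. By (3), their straight paths stay at least $\rho$ apart. Also, there is a constant $D$ such that every half-open cube of side $D\sqrt\rho$ meets $\Lambda_e$.

In both cases, let $\ell$ be the smallest power of two that is at least $C_1\rho^\beta$, where $C_1\ge1$ is a large constant.

*Even $r$.* Put $m=\lceil D\sqrt\rho/\ell\rceil$. Every dyadic cube of side $\ell$ in $\mathbb R^{2r}$ meets $\Lambda_r/m$, and this lattice consists of $m^{2r}$ cosets of $\Lambda_r$. Either $m=1$ or $m\le2D\sqrt\rho/\ell$. If $C_1^{d+r}\ge(2D)^{2r}$, both alternatives give

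$$m^{2r}\le(\ell/\rho)^{d-r}.$$

The right side is the number of points of $\rho\mathbb Z^{d-r}$ in a dyadic cube of side $\ell$. Call these points altitudes. In each such cube, give every coset its own altitude.

For each cell of level 0, choose a point of $\Lambda_r/m$ in its projection onto $(\Pi a,\Pi b)$. Complete this point to a route in the cell, using the altitude of its coset. Slots at different altitudes stay $\rho$ apart. Slots at the same altitude come from distinct points of one coset, so they also stay $\rho$ apart. There are $\ell^{-(d+r)}\ge cR^{-d}$ slots.

*Odd $r=d$.* Use $\Lambda_{d-1}$ for the first $d-1$ coordinates of $a$ and $b$. For large $C_1$, each dyadic cube of side $\ell$ in $\mathbb R^{2d-2}$ contains at least

$$\big(\ell/(2D\sqrt\rho)\big)^{2d-2}\ge2/\ell$$

lattice points. In each cube, choose a different lattice point for every $z\in\ell\mathbb Z\cap(-1,1)$. Complete that point to routes in all possible ways with last coordinates $a_d\in\rho\mathbb Z$ and $b_d=a_d+z$.

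Slots from different lattice points stay $\rho$ apart in the first $d-1$ coordinates. Slots from the same lattice point stay $\rho$ apart in the last coordinate. Each cell of level 0 contains $\ell/\rho$ slots, giving $\ell^{1-2d}/\rho\ge cR^{-d}$ in total. ∎

### B. Moving the Agents to Their Slots

Each agent must pass many neighbors to reach its slot. The next result does this with derivative bounds that are independent of their number.

**Proposition 3 (Staging).** *Let $(y_j)$ and $(y_j')$ be finite families in $\mathbb R^d$, each with pairwise distances at least $17\sqrt d\,R$. Let $\ell\ge17\sqrt d\,R$ be a power of two. Suppose that $y_j$ and $y_j'$ lie in a common dyadic cube of side $2^{\nu_j}\ell$, where $\nu_j\ge0$. Then there are smooth paths $q_j$ from $y_j$ to $y_j'$ on $[0,1]$, constant near both ends and always at least $R$ apart, such that*

$$\|q_j-y_j\|_{C^k}\le C\ell\,\omega_j,\qquad \omega_j=2^{\nu_j}(\nu_j+1)^{2k}.$$

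*Proof.* Every move below is a simultaneous linear interpolation, driven by one smooth ramp that is constant near its ends. A move of length $X$ in time $\theta\le1$ has its first $k$ derivatives bounded by $CX\theta^{-k}$.

Let $h\in[8R,16R)$ be a power of two. Distinct starts lie in distinct dyadic cubes of side $h$, and so do distinct targets. Say that an agent is at *offset* $\lambda$ if it is at the lower corner of such a cube plus $\lambda h(1,\dots,1)$.

The first move takes each agent to offset 0 in its starting cube. The last move takes it from offset $3/4$ in its target cube to $y_j'$. During these moves, each relative position differs from its value at the start or target by at most $\sqrt d\,h$, so the separation exceeds $R$.

Between these two moves, treat the levels $\nu=0,1,\dots$ in turn, giving level $\nu$ a time $c(\nu+1)^{-2}$. Agents of that level move to offset $1/2$, are permuted among the sites of offset $1/2$, and then move to offset $3/4$. All other agents wait at offset 0 or $3/4$. The two changes of offset keep all distances at least $h/4$.

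It remains to perform the permutation. Work simultaneously in all dyadic cubes of side $2^\nu\ell$. Add fictitious agents so that the task in each cube is a permutation of $\{1,\dots,m\}^d$, where $m=2^\nu\ell/h$.

Such a permutation is a product of $2d-1$ permutations that change only the coordinates $1,2,\dots,d,\dots,2,1$, respectively. To see this, join the initial and final line in direction 1 of every agent. The resulting bipartite multigraph is $m$-regular, so König's theorem colors its edges properly with $m$ colors. Move each agent along direction 1 to its color, apply induction in each slice, and finish along direction 1.

Perform a permutation along one direction by repeated halving. Before stage $i=0,1,\dots$, each dyadic interval of $2^{-i}m$ sites holds exactly the agents destined for it. The stage has three moves:

1. Agents destined for the upper half step aside by $h/8$ in a fixed second direction.
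2. The two groups slide into their respective halves, each preserving its order.
3. The displaced group steps back.

During a slide, gaps within each group remain at least $h$, and the two groups are $h/8\ge R$ apart. During a sidestep, all moving agents are at distinct sites. Different lines remain at least $7h/8$ apart. In the second direction, the coordinate of a moving agent lies in $[h/2,5h/8]$ modulo $h$, so it is at least $h/8$ from every waiting agent.

Stage $i$ has moves of length at most $2^{\nu-i}\ell$. Give it time $c(\nu+1)^{-2}2^{-i/k}$. These times are summable, and the resulting derivatives are at most $C\ell\,2^\nu(\nu+1)^{2k}$. Each agent also remains in its dyadic cube of side $2^{\nu_j}\ell$. ∎

### C. The Correction Method

**Method 1 (Lattice Correction).**

1. Construct the slots of Proposition 2.
2. For $\nu=0,1,\dots$, visit every cell of level $\nu$. Give its unused slots to the unassigned agents whose routes lie in it, until either the slots or the agents run out. Let $(a_j',b_j')$ be the slot of agent $j$, and $\nu_j$ the level at which it is assigned.
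3. On $[0,t_0]$, move from $a_j$ to $a_j'$ using Proposition 3.
4. On $[t_0,T-t_0]$, follow $q_j(t)=a_j'+s(t)(b_j'-a_j')$.
5. On $[T-t_0,T]$, move from $b_j'$ to $b_j$ using Proposition 3.
6. Recover $u_j$ from (1).

Constructing these paths takes a number of arithmetic operations polynomial in $1/R$. No avoidance maneuver occurs in line 4, where the agents cross the workspace.

## IV. Feasibility and Optimality of the Correction

Both bounds use one estimate for random missions.

**Proposition 4 (Occupancy).** *Let $\mathcal A$ be a set of grid routes, put $\lambda=|\mathcal A|/K$, and let $X$ count the agents whose routes lie in $\mathcal A$. For every integer $m\ge1$,*

$$\Pr(X\ge m)\le\frac{(e\lambda)^m}{m!}\le\Big(\frac{e^2\lambda}{m}\Big)^m. \tag{5}$$

*Proof.* We have $K(K-1)\cdots(K-i+1)\ge(K/e)^i$ for $i\le K$. Applying this in each layer shows that any $m$ specified routes all occur with probability at most $(e/K)^m$. Sum over the $m$-element subsets of $\mathcal A$. ∎

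**Theorem 1 (Size of the Lattice Correction).** *Let $k\ge1$, and let $r$ and $\beta$ be as in Proposition 2. There is $\varphi_0>0$ such that, for $\varphi\le\varphi_0$ and large $N$, Method 1 solves the constraints of Problem 1 for every mission. With high probability,*

$$\frac1N\sum_j\omega_j^2\le C,\qquad \max_j\omega_j\le C\log^2N, \tag{6}$$

*and $\|u_j-\bar u_j\|_{L^\infty}\le CR^\beta\omega_j$ for every agent. In particular, $J_\infty^*\le CR^\beta$ with high probability.*

*Proof.* For small $\varphi_0$, there are more slots than agents and the grid spacing is at least $17\sqrt d\,R$. Thus line 2 assigns every agent. Inequality (4) makes line 4 collision-free. Its cases $\sigma=0,1$ also give the separation required by Proposition 3 in lines 3 and 5. This proves feasibility.

Let $S_\nu$ be the number of slots in a cell of level $\nu$. Then

$$S_\nu\ge2^{\nu(d+r)},\qquad S_\nu\ge cR^{-d}(2^\nu\ell)^{d+r}.$$

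For the grid routes in that cell, the parameter in Proposition 4 satisfies

$$\lambda\le\max\{1/K,\ 2^{d+r}N(2^\nu\ell)^{d+r}\}\le S_\nu/(2e^2),$$

provided $\varphi_0$ is small and $N$ is large.

If the cell contains $X$ agents, exactly $(X-S_\nu)_+$ of them are unassigned after level $\nu$. For $m>S_\nu$, the first bound in (5) is at most $e\lambda\,2^{-(m-1)}$. Hence $\mathbb E(X-S_\nu)_+\le2e\lambda\,2^{-S_\nu}$. The parameters $\lambda$ sum to $N$ over the cells. The total number $Z_\nu$ of agents unassigned after level $\nu$ therefore satisfies

$$\mathbb EZ_\nu\le6N2^{-S_\nu}.$$

Exchanging two goals changes $Z_\nu$ by at most 2. Revealing the goals one at a time thus gives a martingale with increments bounded by 2, so $\operatorname{Var}Z_\nu\le4N$.

Let $\nu_*$ be the first level with $S_\nu\ge3\log_2N$. It exists for large $N$, since the top cell has more than $N$ slots, and $2^{\nu_*}\le C\log N$. By the Markov and Chebyshev inequalities, with high probability $Z_{\nu_*}=0$ and

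$$Z_\nu\le6N2^{-S_\nu}+N^{2/3}\qquad(\nu<\nu_*).$$

On this event, $\max_j\omega_j\le C\log^2N$ and

$$\sum_j\omega_j^2\le N+\sum_{\nu=1}^{\nu_*}4^\nu(\nu+1)^{4k}Z_{\nu-1}\le CN.$$

This proves (6).

Finally, Proposition 3 and line 4 give $\|q_j-\bar q_j\|_{C^k}\le C\ell\omega_j$. By (6), these bounds tend to zero uniformly in $j$. The control $G(x)^{-1}(q^{(k)}-f(x))$ is locally Lipschitz in $(x,q^{(k)})$, which gives the claimed estimate. ∎

Since the largest correction also tends to zero, the method respects any thrust limit that the nominal controls satisfy with a fixed margin.

The lower bound needs neither straight paths nor rest intervals. Let the nominal paths be $\bar q(t;a_j,b_j)$, where $\bar q$ is smooth on $[0,T]$ times the closure of the set of routes. Assume that, on some time interval $I_0$, any two routes satisfy

$$|\Delta(a,b)|\le C\big(|\Delta\bar q(t)|+|\Pi\,\Delta\dot{\bar q}(t)|\big)\qquad(t\in I_0). \tag{7}$$

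This says that position and velocity determine the route. The paths (2) satisfy it on any closed interval on which $\dot s>0$.

**Theorem 2 (Lower Bound for Every Planner).** *Let $1\le r\le d$ and $k\ge1$, and assume (7). There are $c_*,c>0$ with the following property. If $N$ is large, $\varphi\le1$, and*

$$\frac1n\le\varepsilon\le c_*R^\alpha,\qquad \varphi\Big(\frac R\varepsilon\Big)^{\frac1k+\frac dr}\ge\frac{R\log^2(1/R)}{c_*}, \tag{8}$$

*then $J_1^*\ge c\varepsilon$ with probability at least $1-e^{-N/2}$.*

*Proof.* Put $e_j=q_j-\bar q_j$. While $|x_j-\bar x_j|\le1$, the dynamics give

$$|e_j^{(k)}|\le C\big(|x_j-\bar x_j|+|u_j-\bar u_j|\big).$$

By Gronwall's inequality, $\|e_j^{(k)}\|_{L^1}\le C\|u_j-\bar u_j\|_{L^1}$ whenever the right side is small. Thus, for small $c$, a feasible solution with $J_1<c\varepsilon$ has at least $N/2$ agents with

$$\|e_j^{(k)}\|_{L^1}\le\varepsilon. \tag{9}$$

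We bound the probability that such a solution exists. Note that $\varepsilon\ge1/n\ge R$. The constant $c_*$ will be chosen last.

*Step 1: A finite collision graph.* Divide $I_0$ into equal windows of length $\tau$, where

$$\tfrac12c_1(R/\varepsilon)^{1/k}\le\tau\le c_1(R/\varepsilon)^{1/k}$$

and $c_1\le1$ is a small constant. By averaging (9), there is a window $I$ in which at least $N/4$ of these agents satisfy

$$\int_I|e_j^{(k)}|\,dt\le2\varepsilon\tau/|I_0|.$$

For each of them, $e_j$ differs on $I$ from its Taylor polynomial of degree $k-1$ at the left endpoint by at most $2\varepsilon\tau^k/|I_0|\le R/8$. The initial deviation is zero, so (9) bounds the Taylor coefficients by $C\varepsilon$. Round their components to multiples of $R/(8k\sqrt d)$. The resulting polynomial is within $R/4$ of $e_j$ on $I$.

Let $\mathcal V$ consist of all triples $v=(a,b,P)$, where $(a,b)$ is a grid route and $P$ is a rounded polynomial with coefficients bounded by $C\varepsilon$. Then

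$$|\mathcal V|\le R^{-C},\qquad |P|,|\dot P|\le C_2\varepsilon\ \text{ on }I.$$

Associate with $v$ the path $\gamma_v=\bar q(\cdot\,;a,b)+P$. Call two vertices *close at time $t$* if their paths are then less than $R/2$ apart. Join distinct vertices if they are close at some time in $I$.

This graph depends on the window but not on the random mission. The selected agents give an independent set of at least $N/4$ vertices.

*Step 2: A set containing many routes has many edges.* The *shadow* of $U\subset\mathcal V$ is the set of routes that appear in it. Put $\eta=e^{-10}/8$, and call $U$ *wide* if its shadow has at least $\eta NK$ elements.

For wide $U$, define a probability measure $\mu_U$ as follows. Choose a route uniformly from the shadow, then choose uniformly among the vertices of $U$ with that route. Let $v,v'$ be independent samples.

All paths lie in a bounded region, which can be partitioned into $O(R^{-d})$ sets of diameter less than $R/2$. By the Cauchy–Schwarz inequality, at every $t\in I$,

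$$\Pr(v,v'\text{ are close at }t)\ge c_2R^d. \tag{10}$$

Closeness implies $|\Delta\bar q(t)|\le C_3\varepsilon$. For $w\ge\varepsilon$, call the pair *slow at $t$* if $|\Delta\dot{\bar q}(t)|\le w$.

By (7), the points $(\bar q(t),\Pi\dot{\bar q}(t))$ of distinct grid routes are at least $c/n$ apart in $\mathbb R^{d+r}$. Given $v$, at most $C(\varepsilon n)^d(wn)^r$ routes can therefore give a close and slow pair. Each route has mass at most $1/(\eta n^{d+r})$, so

$$\Pr(v,v'\text{ are close and slow at }t)\le C_4\varepsilon^dw^r. \tag{11}$$

Choose $w=c_3(R/\varepsilon)^{d/r}$ so that the right side equals $c_2R^d/2$. Since

$$w/\varepsilon=c_3(R^\alpha/\varepsilon)^{(d+r)/r},$$

a small $c_*$ ensures $w\ge\max\{1,C_3,8C_2\}\,\varepsilon$.

Now suppose that a pair is close but not slow at some $t\in I$, and put $g=|\Delta\dot{\bar q}(t)|>w$. By (7), $|\Delta(a,b)|\le Cg$, with a constant depending only on (7). Smoothness of $\bar q$ shows that $\Delta\dot{\bar q}$ changes by at most $C\tau g\le g/4$ on $I$, if $c_1$ is small. Also $|\Delta\dot P|\le g/4$.

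One fixed component of the relative velocity is thus at least $w/2$ throughout $I$. The pair is therefore close for a total time of at most $2R/w$. Subtracting (11) from (10) and integrating over $I$ gives

$$\frac{c_2}{2}R^d\tau\le\frac{2R}{w}\Pr(v,v'\text{ are adjacent}).$$

Hence some vertex of $U$ has a neighborhood of $\mu_U$-measure at least

$$\delta=c_2R^{d-1}\tau w/4. \tag{12}$$

*Step 3: Few small sets cover all independent sets.* Fix an ordering of $\mathcal V$. Given an independent set $S$, start with $U=\mathcal V$ and $F=\varnothing$. While $U$ is wide, take its first vertex $v$ with the property in (12), and proceed as follows:

- If $v\notin S$, delete $v$ from $U$.
- If $v\in S$, add $v$ to $F$, and delete $v$ and all its neighbors from $U$.

At termination, $S\subset F\cup U$ and $U$ is not wide. The final $U$ is determined by $F$, because a tested vertex belongs to $S$ exactly when it belongs to $F$.

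To bound $|F|$, let $U_{ab}$ be the set of vertices of $U$ with route $(a,b)$, and put

$$\Phi(U)=\sum_{(a,b):\,U_{ab}\ne\varnothing}\log_2(2|U_{ab}|).$$

Deleting a fraction $\theta$ of $U_{ab}$ lowers its term by at least $\theta$, including when $\theta=1$. Each addition to $F$ therefore lowers $\Phi$ by at least $\delta\eta NK$. Initially $\Phi\le NK\log_2(2|\mathcal V|)$, so

$$|F|\le C\log(1/R)/\delta.$$

There are consequently at most $\exp(C\log^2(1/R)/\delta)$ possible sets $F$. By (8) and (12),

$$N\delta\ge c\,\frac\varphi R\Big(\frac R\varepsilon\Big)^{\frac1k+\frac dr}\ge\frac c{c_*}\log^2(1/R).$$

For small $c_*$, we obtain $|F|\le N/8$ and at most $e^{N/4}$ possible final sets $U$.

*Step 4: A random mission fits none of them.* If the solution in (9) exists, at least $N/8$ agents have their routes in the shadow of one of these sets $U$. That shadow has fewer than $\eta NK$ elements. For a fixed $U$, Proposition 4 bounds the probability by

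$$(8e^2\eta)^{\lceil N/8\rceil}\le e^{-N}.$$

There are at most $C/R$ windows. Since $N\ge1/\varepsilon\ge R^{-\alpha}$, this number is at most $e^{N/4}$ for large $N$. A union bound over windows and final sets gives $e^{-N/2}$. ∎

The two bounds meet when $r$ is even.

**Theorem 3 (Sharp Order of the Least Correction).** *Let $k\ge2$, let the nominal paths be (2), and suppose that*

$$R^{(1-\alpha)(1-1/k)}\log^2(1/R)\le\varphi\le\varphi_0. \tag{13}$$

*If $r$ is even, then with high probability*

$$cR^{d/(d+r)}\le J_p^*\le CR^{d/(d+r)}\qquad\text{for all }1\le p\le\infty,$$

*and Method 1 is within a constant factor of the global optimum of Problem 1. If $r=d$ is odd, then with high probability*

$$cR^{1/2}\le J_p^*\le CR^{(d-1)/(2d-1)}.$$

*Proof.* Theorem 1 gives the upper bounds. For the lower bounds, take $\varepsilon=\theta R^\alpha$ with a small constant $\theta\le c_*$. Since $(1-\alpha)d/r=\alpha$, condition (13) gives

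$$\varphi(R/\varepsilon)^{1/k+d/r}\ge\theta^{-(1/k+d/r)}R\log^2(1/R).$$

Also $1/n=R\varphi^{-1/d}\le R^{1-(1-\alpha)/d}=o(R^\alpha)$, because $d\ge2$. Thus (8) holds and Theorem 2 applies. Hölder's inequality passes between the values of $p$. ∎

For planar second-order agents, (13) reads $R^{1/4}\log^2(1/R)\le\varphi\le\varphi_0$. For $k=1$, even $r$ and fixed $\varphi\le\varphi_0$, Theorem 2 applies with $\varepsilon$ of order $R^\alpha\log^{-2(1-\alpha)}(1/R)$. The bounds then match up to this logarithmic factor.

## V. Minimum-Energy Reconfiguration

The same estimates bound the global optimum of the usual minimum-energy problem, in which no nominal plan or rest interval is prescribed.

**Problem 2 (Minimum-Energy Reconfiguration).** For the dynamics $q_j^{(k)}=u_j$, minimize

$$\frac1N\sum_j\int_0^T|u_j|^2\,dt$$

over motions from rest at $a_j$ to rest at $b_j$ that keep all distances at least $R$. Let $E^*$ be the infimum, and let $E_0$ be the minimum when collisions are ignored.

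**Theorem 4 (Energy Cost of Collision Avoidance).** *Let $k\ge2$, let $r$ and $\beta$ be as in Proposition 2, and assume (13). With high probability,*

$$cR^{2\alpha}\le E^*-E_0\le CR^{\beta/k}.$$

*Proof.* Let $s$ be the polynomial of degree $2k-1$ that goes from rest at 0 to rest at 1, and put $\bar q_j=a_j+s(t)(b_j-a_j)$. For any path with the same endpoint states, $k$ integrations by parts give

$$\int|u_j|^2=\int|\bar u_j|^2+\int|u_j-\bar u_j|^2.$$

These nominal paths therefore attain $E_0$. They satisfy (7), so Theorem 2, with the choice of $\varepsilon$ used in Theorem 3, gives

$$E^*-E_0\ge(J_1^*)^2/T\ge cR^{2\alpha}.$$

For the upper bound, use Method 1 with $t_0=\ell^{1/k}$, and compress the polynomial profile into $[t_0,T-t_0]$. Proposition 3 bounds the staging controls by $C\omega_j$, so staging costs agent $j$ at most $C\omega_j^2t_0$.

The crossing energy is a fixed multiple of $(T-2t_0)^{1-2k}|b_j'-a_j'|^2$. It exceeds the nominal energy by at most $C(t_0+\ell\omega_j)$. Averaging and applying (6) gives $E^*-E_0\le Ct_0\le CR^{\beta/k}$. ∎

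Thus an explicit construction comes within a polynomially small additive error of the global optimum of this nonconvex problem, even at a fixed positive density.

## VI. Conclusion

For random missions with the nominal paths (2), dynamics of order $k\ge2$ and densities satisfying (13), the least collision-avoiding correction has order $R^{1/2}$ in the plane and $R^{3/5}$ in level flight. A lattice of routes attains these orders, and no planner can improve on it by more than a constant factor.

Several questions remain open. For unrestricted missions in three dimensions, the exponent is located only between $2/5$ and $1/2$. The two exponents in Theorem 4 also differ. The constant $\varphi_0$ is far below close packing, and the lower end of (13) is not known to be necessary. Finally, the lower bound holds for all nominal families satisfying (7), whereas the matching construction has been obtained only for straight, synchronized ones.
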